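# A Short Proof and a Correction of the Guarantee for Water-Constrained Geographic Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The online algorithm WATCH of Islam, Ren, Quan, Shakir and Vasilakos trades data center cost against a long-term water cap. Their theorem compares it, on arbitrary inputs, with an offline schedule that meets the water budget in every frame of $T$ slots. We give a self-contained proof in two chains of inequalities. Because water use is nonnegative, all of the offline schedule's water in a frame can be charged at the frame's largest queue length. This replaces the usual multi-slot drift estimate and needs no per-slot upper bound on that schedule. We obtain the cost bound exactly as published. The published water bound needs either a factor of 2 under its square root or a larger value of its constant $U$. We prove both versions, and show by example that the factor 2 is best possible.

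**Index Terms**—Data center, Geographic load balancing, Online algorithm, Virtual queue, Water footprint.

## 1 Introduction

A yearly water cap ties together scheduling decisions that must be made hour by hour. WATCH [2] handles the cap with one number, the length of a deficit queue, which it uses as the current price of water. Theorem 1 of [2] bounds the resulting cost and excess water use in terms of a benchmark that sees $T$ slots ahead and meets the budget of each $T$-slot frame.

**Limitations of the existing proofs.** The central task is to bound the benchmark's spending under a price that changes within a frame. The sketch in [2] refers to Neely's $T$-slot drift method [5], [6]. That method freezes the queue at the start of the frame and bounds the resulting errors, which have both signs, by their absolute values. A recent argument for a related problem [1] builds an auxiliary spending sequence, sums by parts, and estimates a transport distance. Both use an upper bound on what the benchmark consumes in a single slot.

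**Proposed approach.** We evaluate the queue at its *peak* in the frame. Raising every price to the peak can only increase the benchmark's bill, and at a single price only its total consumption matters. The benchmark therefore drops out of the estimate at the first inequality. The rest of the proof is the standard one-slot calculation [5], [7], which we give in full.

**A correction.** In [2], $U$ is a finite constant subject to a stated lower bound. If every such $U$ is allowed, the printed water bound is false, as a four-slot example shows. We prove it for every such $U$ with a factor of 2 under the root. If only some such $U$ is required, the printed theorem is true, and we give an explicit value. The cost bound needs no correction.

## 2 Background

Data centers consume water in two ways [2].

- **Direct use.** Cooling at site $i$ consumes $\epsilon_{i,D}(t)$ units of water per unit of server energy in slot $t$.
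- **Indirect use.** Generating the site's electricity consumes $\epsilon_{i,I}(t)$ units per unit of energy supplied.

These rates may vary arbitrarily over sites and slots. The proof uses only that the resulting consumption is nonnegative.

## 3 Water-Aware Workload Management

This section states the model and the algorithm of [2] and proves the guarantee.

### 3.1 General approach

We bound a single quantity, half the squared final queue length plus $V$ times the total cost. Bounding either summand from below then gives an upper bound on the other.

### 3.2 Model

In slot $t=0,\dots,K-1$, a decision $x$ is chosen from a set $\mathcal X_t$ that does not depend on earlier decisions. It has finite cost $g_t(x)\ge g_{\min}$ and finite water use $w_t(x)\ge0$. The cap $Z$ is divided into reference budgets $z(t)\ge0$ with $\sum_t z(t)=Z$.

**Data centers.** The model of [2] is the following special case, whose details matter only in Section 4. A decision splits the arriving work into site loads $a_i$ and turns on $m_i\le M_i$ servers, subject to $0\le a_i\le\eta\mu_i m_i$. Site $i$ then draws power $p_i=\gamma_i(t)(e_{0,i}m_i+e_{c,i}a_i/\mu_i)$. Here $\eta$ is the utilization limit, $\mu_i$ the service rate, $\gamma_i(t)$ the power overhead factor, and $e_{0,i},e_{c,i}$ the idle and dynamic server power. With electricity prices $u_i(t)$, delays $d_i$ and delay weight $\beta\ge0$,

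$$
g_t=\sum_i\big[u_i(t)p_i+\beta d_i\big],\qquad
w_t=\sum_i\Big[\frac{\epsilon_{i,D}(t)}{\gamma_i(t)}+\epsilon_{i,I}(t)\Big]p_i .
$$

### 3.3 Problem formulation

Let $K=HT$ with $H,T$ positive integers, and define the frames $F_h=\{hT,\dots,(h+1)T-1\}$ for $h=0,\dots,H-1$. The *benchmark* is a cheapest schedule whose water use $w^*(t)$ satisfies

$$
\sum_{t\in F_h}w^*(t)\le\sum_{t\in F_h}z(t)\qquad\text{for every }h. \tag{1}
$$

Write $g^*(t)$ for its cost in slot $t$, and put

$$
G_h^*=\frac1T\sum_{t\in F_h}g^*(t),\qquad \bar G=\frac1H\sum_{h=0}^{H-1}G_h^* .
$$

As is implicit in [2], we assume that the benchmark exists and that the minimum in Algorithm 1 is attained.

### 3.4 WATCH

**Algorithm 1 (WATCH [2]).** Fix $V>0$ and set $q(0)=0$. In each slot $t$:

1. Choose any $x\in\mathcal X_t$ minimizing $Vg_t(x)+q(t)w_t(x)$. Denote its cost by $g(t)$ and its water use by $w(t)$.
2. Set
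$$
q(t+1)=\max\{q(t)+w(t)-z(t),\,0\}. \tag{2}
$$

**Analysis.** Let $\bar g=\frac1K\sum_t g(t)$. Take any finite constants

$$
U\ge\tfrac12\max_t\,[w(t)-z(t)]^2,\qquad D\ge\tfrac12\Big[\max_t\max\{w(t),z(t)\}\Big]^2, \tag{3}
$$

and define

$$
C(T)=U+D(T-1),\qquad R=K\big[C(T)+V(\bar G-g_{\min})\big].
$$

The maxima in (3) involve only WATCH's own run. Constants obtained by maximizing over all feasible decisions are therefore covered too. In this notation, the water bound printed in [2] is $\sum_t w(t)\le Z+\sqrt R$, and the printed cost bound is part b below.

**Theorem 1.** *In the setting of Sections 3.2 and 3.3, for every $V>0$ and all $U,D$ satisfying (3), WATCH has the following properties.*

**a.** *Its water use satisfies $\sum_t w(t)\le Z+\sqrt{2R}$.*

**b.** *Its average cost satisfies $\bar g\le\bar G+C(T)/V$.*

*Proof.* Both $w(t)$ and $z(t)$ lie in $[0,\sqrt{2D}]$, so by (2) the queue changes by at most $\sqrt{2D}$ per slot. Fix a frame $F$ and let $s\in F$ maximize $q$ on $F$. Then

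$$
\sum_{t\in F}q(t)\,[w^*(t)-z(t)]
\;\le\;\sum_{t\in F}[q(s)-q(t)]\,z(t)
\;\le\;2D\sum_{t\in F}|s-t|
\;\le\;DT(T-1). \tag{4}
$$

The first step is $\sum_F q(t)w^*(t)\le q(s)\sum_F w^*(t)\le q(s)\sum_F z(t)$, by nonnegativity and (1). The last step holds because the distances $|s-t|$, listed in increasing order, are at most $0,1,\dots,T-1$.

Squaring (2) gives $\frac12q(t+1)^2-\frac12q(t)^2\le U+q(t)[w(t)-z(t)]$. Sum this over all slots, then use WATCH's minimizing choice, and then apply (4) to each of the $H$ frames:

$$
\begin{aligned}
\tfrac12q(K)^2+KV\bar g
&\le KU+\sum_t\big(Vg(t)+q(t)[w(t)-z(t)]\big)\\
&\le KU+\sum_t\big(Vg^*(t)+q(t)[w^*(t)-z(t)]\big)\\
&\le KC(T)+KV\bar G .
\end{aligned}\tag{5}
$$

Dropping $\frac12q(K)^2$ gives part b. Using $\bar g\ge g_{\min}$ instead gives $q(K)^2\le2R$. Finally, (2) implies $w(t)-z(t)\le q(t+1)-q(t)$, so $\sum_t w(t)-Z\le q(K)$. This gives part a. ■

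The theorem also yields the two inequalities of [2] in their printed form, for a suitable $U$.

**Corollary 2.** *In the setting of Theorem 1, the finite constant $U'=U+R/K$ satisfies (3), and both bounds printed in [2] hold with $U'$ in place of $U$.*

*Proof.* Since $\bar G\ge g_{\min}$, we have $R\ge0$ and $U'\ge U$. Replacing $U$ by $U'$ turns $R$ into $2R$ and does not decrease $C(T)$. Apply Theorem 1 with the original $U$. ■

## 4 Evaluation of the Water Bound

We now solve one family of instances exactly, to show that the printed water bound does need the factor 2 or a larger $U$. The proof of Theorem 1 does not depend on this section.

### 4.1 Setup

There are two sites, and one unit of work arrives in each slot. The parameters are as follows.

- **Servers:** $M_i=2$, $\eta=\frac12$, $\mu_i=\gamma_i=e_{c,i}=1$ and $e_{0,i}=0$. Every split of the work is feasible, and $p_i=a_i$.
- **Cost:** $\beta=0$, $u_1(t)=0$ and $u_2(t)=(t+1)/K$.
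- **Water:** $\epsilon_{1,D}=2$, $\epsilon_{2,D}=1$ and $\epsilon_{i,I}=0$.
- **Control:** $z(t)=1$ and $V=K$.

Sending a fraction $x\in[0,1]$ of the work to site 1 gives

$$
g_t(x)=(1-x)\frac{t+1}{K},\qquad w_t(x)=1+x .
$$

Thus $g_{\min}=0$. The values $U=\frac12$ and $D=2$ satisfy (3), even if its maxima range over all feasible decisions.

### 4.2 Results

**Proposition 3.** *On this instance, for every $T$ dividing $K$,*

$$
\sum_t w(t)-Z=K\qquad\text{and}\qquad R=K\Big[C(T)+\frac{K+1}{2}\Big].
$$

*Proof.* Constraint (1) forces the benchmark to take $x=0$ in every slot. Hence $V\bar G=(K+1)/2$, which gives $R$. If $q(t)=t$, WATCH minimizes

$$
(1-x)(t+1)+t(1+x)=2t+1-x .
$$

It must take $x=1$, so $q(t+1)=t+1$. By induction from $q(0)=0$, it uses two units of water in every slot. ■

**The printed bound can fail.** For $K=4$, $T=1$ and $U=\frac12$, the excess is $4$, while $\sqrt R=\sqrt{12}<4$.

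**The factor 2 is best possible.** Fix $T$, $U=\frac12$ and $D=2$, and let $K\to\infty$ through multiples of $T$. The squared excess divided by $R$ tends to 2.

**Without the factor, $U$ must grow with $V$.** On this family, the printed bound holds exactly when $C(T)\ge(V-1)/2$. For fixed $T$ and $D$, the linear dependence on $V$ in Corollary 2 therefore cannot be removed in general.

## 5 Extension

Islam et al. also propose adding a carbon cap, or capping onsite water at each site separately [2, Sec. 5]. The same proof covers both.

Let resources $r=1,\dots,n$ have nonnegative consumption and nonnegative reference budgets with totals $Z_r$. Give each its own queue $q_r$ and constant $C_r(T)$, defined as above. The algorithm minimizes $Vg_t(x)+\sum_r q_r(t)w_{r,t}(x)$. Assume that this minimum is attained and that a benchmark satisfying (1) for every resource exists. Set $C(T)=\sum_r C_r(T)$.

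Apply (4) to each queue at its own peak, and sum the squared updates over $r$. This gives (5) with $\sum_r q_r(K)^2$ in place of $q(K)^2$. Part b is unchanged, and part a becomes

$$
\sum_{r=1}^n\Big(\max\Big\{\sum_t w_r(t)-Z_r,\;0\Big\}\Big)^2\le2R .
$$

## 6 Related Work

The closest earlier work is Neely's universal scheduling analysis [6], [5, Sec. 4.9], which compares drift-plus-penalty with a $T$-slot lookahead policy on arbitrary sample paths. Squaring the queue update, substituting a comparison decision, and bounding the excess by the final queue all come from his framework. A concise account for i.i.d. inputs appears in [7, Sec. II]. Lookahead guarantees were given for energy capping in [4] and for carbon neutrality in [8], before the water guarantee of [2].

Our proof departs from that framework at (4). Freezing the queue at the first slot $t_0$ of a frame leads to the error estimate $\sum_F|q(t)-q(t_0)|\,|w^*(t)-z(t)|$. This still involves the benchmark, and (1)–(3) do not bound it by $DT(T-1)$. For example, the frame

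$$
q=(3,2,1),\quad w=(0,0,0),\quad z=(1,1,1),\quad w^*=(0,0,3)
$$

with $D=\frac12$ gives the estimate 5, whereas $DT(T-1)=3$. Choosing the peak removes this estimate and gives the constant of [2] from WATCH's run alone. Neely's method is more general in another respect, since it allows constraint functions of either sign.

In online learning, Liakopoulos et al. [3] study benchmarks that meet a budget over windows. Braverman et al. [1] show that a slowly changing dual price suffices to compete with spending patterns close to an evenly paced one in earth mover's distance. Slow variation of the price, used in [1], [5], [6], is also the idea behind the second step of (4). The first step of (4) is what lets us omit the auxiliary sequence, the summation by parts and the transport estimate.

## 7 Conclusion

Charging the benchmark at each frame's peak queue length reduces the analysis of WATCH to inequalities (4) and (5). They give the published cost bound, and the water bound with a factor of 2 under the root that cannot be lowered. The printed form of the water bound follows after an explicit enlargement of $U$, and can fail without one.

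## References

[1] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

[2] M. A. Islam, S. Ren, G. Quan, M. Z. Shakir, and A. V. Vasilakos. Water-constrained geographic load balancing in data centers. *IEEE Transactions on Cloud Computing*, 2015. DOI 10.1109/TCC.2015.2453982. Statements quoted here refer to the accepted version.

[3] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. In *ICML*, 2019.

[4] A. S. M. H. Mahmud and S. Ren. Online resource management for data center with energy capping. In *Feedback Computing*, 2013.

[5] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[6] M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960, 2010.

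[7] M. J. Neely. A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs. arXiv:1412.0791, 2014.

[8] S. Ren and Y. He. COCA: Online distributed resource management for cost minimization and carbon neutrality in data centers. In *SC*, 2013.
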